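# Stackelberg Covering on a Path: Hardness Begins at Windows of Length Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg covering game, a *leader* prices some vertices of a graph, and the other vertices have fixed weights. A *follower* then buys a cheapest feasible vertex set, and the leader collects the prices of her vertices in it. Eickhoff, Kauther, and Peis maximize this revenue in linear time when the follower needs a vertex cover of a path, that is, one of every two consecutive vertices. We determine the complexity of all games in which he needs at least $r$ of every $d$ consecutive vertices. The leader's problem is polynomial if $r=d-1$ or $(r,d)=(1,3)$, and weakly NP-hard for every other fixed pair $1\le r<d$. For integer weights of at most $W$, it is solvable in time $n(W+2)^{O(d)}$. If $d$ is part of the input, it is strongly NP-hard, and the Exponential Time Hypothesis rules out time $(nW)^{o(d)}$.

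## 1 Introduction

Stackelberg pricing games model a seller, the *leader*, who knows her competitors' prices and the needs of her customer, the *follower*. She announces prices for her items, and he then buys a cheapest feasible set of items. Labbé et al. [10] introduced such games for road tolls. The leader's problem is often hard even when the follower's is easy, so it is worth knowing where the few tractable cases end.

One such case is due to Eickhoff, Kauther, and Peis [5], who solve Stackelberg Vertex Cover (StackVC) on a path in linear time. The running time leaves nothing to improve, but the result has two restrictions: the graph is a path, and each constraint involves just two consecutive vertices. Later work relaxed the first restriction. We keep the path and relax the second.

In Stackelberg Window Cover, or StackWC$(r,d)$, the follower must buy at least $r$ of every $d$ consecutive vertices. The pair $(1,2)$ is the game of [5]. The pair $(1,3)$ is domination, up to the ends of the path, and $(1,d)$ is $d$-path vertex cover [2]. The follower's constraint matrix is always totally unimodular. Our main result classifies the leader's problem completely.

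**Theorem 1.** *Fix $1\le r<d$. If $r=d-1$ or $(r,d)=(1,3)$, then StackWC$(r,d)$ is solvable in polynomial time. In all other cases, its decision version is NP-complete.*

In particular, the pricing game for dominating sets of a path is polynomial, whereas the game for distance-two dominating sets of a path is NP-hard. For fixed $d$, the hardness needs large weights. Our second result determines how the two parameters interact.

**Theorem 2.** *On $n$ vertices with integer weights of at most $W$, StackWC$(r,d)$ can be solved with $O(nd(2W+2)^d)$ arithmetic operations. If $d$ is part of the input, the following hold already for $r=1$:*

1. *The problem is strongly NP-hard.*
2. *With unary weights, it is W[1]-hard parameterized by $d$.*
3. *Under the Exponential Time Hypothesis (ETH), it has no $(nW)^{o(d)}$-time algorithm.*

**Related work.** Briest et al. [3] introduced StackVC and solved it on bipartite graphs whose priceable vertices lie on one side. Without that condition, the bipartite problem is APX-hard [9]. On general graphs, the pricing games for vertex cover and dominating set are $\Sigma_2^p$-complete [7].

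The work closest to ours, besides [5], is by Scheder and Tantow [12]. They extend the linear-time result to a class of trees, and give pseudo-polynomial algorithms for all trees and for bipartite graphs of bounded treewidth. They also report a reduction from Subset Sum, due to Eickhoff, Kauther, and Peis, which shows that StackVC is NP-hard on trees. None of these lower bounds applies to a path. For interval constraints, Böhnlein et al. [1] obtain a polynomial algorithm in a packing game where the follower schedules jobs on one machine. We know of no earlier hardness result for the single-follower window games, and of no polynomial algorithm for the pair $(1,3)$.

We borrow several tools. Describing the follower's optimality by LP duality goes back to [10]. For vertex cover, [12] uses integral dual solutions, deletes doubly covered constraints, and splits instances at unsold vertices. We use all three ideas for windows. Lemma 6 adapts the greedy pricing of a fixed path by Roch et al. [11].

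## 2 The Model

The path has vertices $1,\dots,n$ with $n\ge d$. A *window* is a set of $d$ consecutive vertices. A *cover* is a vertex set with at least $r$ vertices in every window.

The vertices are partitioned into a set $F$ of *fixed-price* vertices, with weights $\omega\colon F\to\mathbb Z_{\ge0}$, and a set $P$ of $k$ *priceable* vertices. The leader chooses prices $\pi\colon P\to\mathbb R_{\ge0}$, which serve as the weights on $P$. The follower buys a minimum weight cover $C$, breaking ties in her favor. She wants to maximize her *revenue* $\pi(C\cap P)$. The decision version asks whether a given revenue is attainable.

We assume that $F$ is a cover, since otherwise the revenue is unbounded. A weight or price is *prohibitive*, written $\infty$, if it exceeds the weight of some cover inside $F$. Vertices with such weights are never bought. A fixed-price vertex of weight zero is *free*. We may always assume that the follower buys all free vertices.

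*Example 1.* Let $(r,d)=(1,4)$, and consider the path with weights
$$\infty,\ \infty,\ 1,\ \pi(Y),\ \infty,\ 3,\ \pi(Z),\ 1,\ \infty .$$
If the leader sells both $Y$ and $Z$, each can be replaced by its neighbor of weight $1$. She earns at most $2$, and this is all that the follower pays. If she withholds $Y$, the neighbor of $Z$ of weight $1$ can no longer replace $Z$. She can then earn $3$, while the follower pays $4$. Thus one more unit of revenue raises his bill by two units.

## 3 Sketch of the Proofs

For $d=4$, we line up many decisions like the one in Example 1. Between their vertices we thread a second cover that uses no priceable vertex. Changing between the two covers along the way is expensive, so the second cover acts only as a budget on the follower's total bill. Using this budget optimally amounts to solving Partition (Section 5). Padding then gives all hard pairs.

For $(r,d)=(1,3)$, the effect of earlier decisions on the rest of the path is described by one number. Each priceable vertex might double the number of possible values, since it can be sold or withheld. We show that if the two options give different values, then one of them lies in a short list that does not depend on the past. Hence only polynomially many values occur (Section 6).

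Long windows leave room for $q$ competing covers. For each item of a Bin Packing instance, the leader must concede a discount to one of them, and she may choose which. The cheapest competitor determines her revenue, so she has to balance the discounts (Section 7).

## 4 Structure of Minimum Weight Covers

A window is *tight* for a cover $C$ if it contains exactly $r$ vertices of $C$. A *certificate* for $C$ assigns a number $\lambda_J\ge0$ to each window $J$, with $\lambda_J=0$ unless $J$ is tight. Writing $\lambda(v)=\sum_{J\ni v}\lambda_J$, we require
$$\lambda(v)\ge\omega(v)\quad(v\in F\cap C),\qquad \lambda(v)\le\omega(v)\quad(v\in F\setminus C).$$
The *value* of the certificate is $\sum_{p\in C\cap P}\lambda(p)$.

**Lemma 1 (Certificates).** *If $C$ is a minimum weight cover under prices $\pi$, then it has a certificate of value at least $\pi(C\cap P)$. Conversely, every certificate $\lambda$ for $C$ makes $C$ a minimum weight cover under the prices $\pi(p)=\lambda(p)$.*

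*Proof.* The window–vertex incidence matrix has consecutive ones in each row, so it is totally unimodular. Hence the follower's LP relaxation, with bounds $0\le x_v\le1$, is integral. By complementary slackness, $C$ is optimal if and only if some $\lambda\ge0$, supported on tight windows, has the following property: $\lambda(v)$ is at least the weight of $v$ for all $v\in C$, and at most the weight of $v$ for all $v\notin C$. Both statements follow. ∎

**Corollary 1.** *Let $r=1$ and let $C\subseteq P$ be a cover. Over all prices that make $C$ a minimum weight cover, the maximum of $\pi(C)$ equals the minimum weight of a set $D\subseteq F$ meeting every window that is tight for $C$.*

*Proof.* The value of a certificate is now $\sum_J\lambda_J$, and the vertex constraints are $\lambda(v)\le\omega(v)$ for $v\in F$. The dual LP is the integral covering LP for $D$. ∎

**Lemma 2 (Padding).** *StackWC$(r,d)$ reduces in polynomial time to StackWC$(r,d+1)$ and to StackWC$(r+1,d+1)$.*

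*Proof.* Insert a new vertex after every $d$-th vertex. Each window of length $d+1$ consists of one new vertex and an old window, and every old window arises in this way. Make the new vertices prohibitive for the first reduction and free for the second. ∎

## 5 Windows of Length Four

We treat $(1,4)$ and $(2,4)$ together. An instance of the NP-complete problem Partition [6] consists of positive integers $a_1,\dots,a_m$ with even sum $2A$. It asks for a set $I$ with $a(I):=\sum_{i\in I}a_i=A$.

### 5.1 Gadgets

The path consists of $m$ gadgets, followed by one more vertex $L$. For $r=1$, each gadget is

```
 1  2  3  4  5  6  7  8  9 10 11 12 13 14 15 16 17 18 19 20 21 22
 L  ∞ [X  x] L  ∞ [y  Y] L [z' Z  z] L [s] ∞  ∞  L [s] L  ∞  ∞ [s]
```

For $r=2$, it is

```
 1  2  3  4  5  6  7  8  9  10 11 12  13 14 15 16 17 18 19 20 21 22 23 24 25 26 27 28
 L [X  x] 0  L [y  Y] 0  L [u1 u2 u3]  L  0 [Z  z] L  0 [s] ∞  0  L [s] L  0  ∞ [s] 0
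```

The vertices $X,Y,Z$ are priceable, those marked $0$ are free, and those marked $\infty$ are prohibitive. We call the vertices $L$ *links*, the bracketed sets *blocks*, and the block $[u_1\,u_2\,u_3]$ the *triple*. Links and blocks alternate along the path.

A gadget has $\beta=r+5$ blocks. Put $N=\beta m$ and $M=4A(N-1)$. The first link of the path has weight $4A$, the last has weight $M/2$, and the other $N-1$ links have weight $M+2A$. In gadget $i$, set
$$\omega(y)=M+a_i,\qquad \omega(z')=M+2a_i,\qquad \omega(u_2)=M-2a_i,$$
and give $x,z,s,u_1,u_3$ the weight $M$. Every fixed-price vertex that is not free weighs more than $A$.

Let $\kappa_i=0$ for $r=1$ and $\kappa_i=M-2a_i$ for $r=2$, and let $\kappa=\sum_i\kappa_i$. The links weigh $NM+4A$ in total. We define
$$\Lambda=\kappa+NM+4A$$
and use $\Lambda+1$ as the prohibitive weight.

Given a vertex set, the *load* of a link or block is the number of its vertices in that set, except that we subtract one for a triple. A *selection* contains all free vertices, contains no link or vertex marked $\infty$, and gives every block load one.

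**Observation 3.**

1. *The links, the free vertices, and the vertices $u_2$ form a cover of weight $\Lambda$.*
2. *In a cover that avoids the vertices marked $\infty$, any block together with either of its neighboring links has load at least one.*
3. *A selection is a cover if and only if it meets the following sets in every gadget: $\{x,y\}$ and $\{Y,z',Z\}$ for $r=1$; and $\{x,y\}$, $\{Y,u_1\}$, and $\{u_3,Z\}$ for $r=2$.*

*Proof.* We continue the numbering of positions into the next gadget.

(1) For $r=1$, the positions are $1,5,9,13,17,19,23,\dots$, and consecutive ones differ by at most four. For $r=2$, they are
$$1,4,5,8,9,11,13,14,17,18,21,22,24,25,28,29,32,\dots,$$
and entries two places apart differ by at most four. The first and last windows are also satisfied.

(2) For $r=1$, use the windows starting at $1,2,5,6,9,10,13,14,15,18,19,20$. For $r=2$, use those starting at $1,2,5,6,9,10,13,14,17,19,20,23,24,26$.

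(3) For $r=1$, every window contains a whole block, except those starting at $4$ and $8$. For $r=2$, consider any window other than those starting at $3,7,12$. It contains the triple, or a free vertex and a whole block, or a free vertex and two vertices of the triple. Every selection satisfies all these windows. The exceptional windows give the stated conditions. ∎

By part 3, a covering selection can use exactly the priceable set $Q\subseteq\{X,Y,Z\}$ in gadget $i$ if and only if $\{X,Y\}\not\subseteq Q$. The least fixed weight that it then needs in this gadget is
$$f_i(Q)=\kappa_i+(\beta-|Q|)M+a_i\,\mathbf 1[Y\notin Q]+2a_i\,\mathbf 1[Y\notin Q\text{ and }Z\notin Q].\tag{1}$$
The choices in different gadgets are independent.

**Lemma 4 (Mixing does not pay).** *Suppose that all prices are at least $M$. Then every cover that contains all free vertices and is not a selection has weight at least $\Lambda$.*

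*Proof.* We may assume that the cover avoids the vertices marked $\infty$. Let $\sigma$ be the sum of the loads of the $2N$ pairs in Observation 3(2). This sum counts the two end links once, and all other links and all blocks twice.

Each block and each inner link contributes at least $M$ times its load to the weight. The triple of gadget $i$ contributes at least $\kappa_i$ more. The last link weighs $M/2$, and the first falls short of this by $M/2-4A\ge0$. The weight of the cover is therefore at least
$$\kappa+\sigma M/2-(M/2-4A).$$
For $\sigma\ge2N+1$, this is at least $\Lambda$.

Otherwise every pair has load exactly one, so all links have the same load. If that load is zero, the cover is a selection. If it is one, the cover contains all links and one vertex of each triple, so it weighs at least $\Lambda$. ∎

### 5.2 Appraising the Revenue

**Lemma 5.** *The leader can earn at least $2mM+3A$ if and only if $a(I)=A$ for some $I$.*

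*Proof.* Suppose that $a(I)=A$. Choose prices and sets $Q_i$ as follows.

| | $\pi(X)$ | $\pi(Y)$ | $\pi(Z)$ | $Q_i$ | $f_i(Q_i)+\pi(Q_i)$ |
|---|---|---|---|---|---|
| $i\in I$ | $M$ | $\infty$ | $M+2a_i$ | $\{X,Z\}$ | $\kappa_i+\beta M+3a_i$ |
| $i\notin I$ | $\infty$ | $M+a_i$ | $M$ | $\{Y,Z\}$ | $\kappa_i+\beta M+a_i$ |

By (1), $Q_i$ minimizes $f_i(Q)+\pi(Q)$. So these sets give a cheapest covering selection, and its weight is $\kappa+NM+3A+A=\Lambda$. By Lemma 4, it is a minimum weight cover. Its revenue is $2mM+3A$.

Conversely, let $C$ be a minimum weight cover with revenue at least $2mM+3A$. It weighs at most $\Lambda$, so it has no prohibitive vertex, and
$$\omega(C\cap F)\le\kappa+(N-2m)M+A.\tag{2}$$
In each gadget, consider the following $\beta-2$ disjoint groups of fixed-price vertices:

- $x$, $y$, and the link between them;
- each $s$ together with the preceding link;
- for $r=2$, the triple together with the preceding link.

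The cover contains two vertices of the last kind of group, of total weight at least $\kappa_i+M$. It contains one vertex of every other group, of weight at least $M$. For the first group this follows from the window starting at $x$, and for the others from Observation 3(2).

These vertices account for all of (2) except $A$. Using a link within a group costs at least $2A$ extra, and any further fixed-price vertex that is not free costs more than $A$. Hence $C$ contains no link, no $z$ or $z'$, and exactly one of $x,y$ in each gadget. By Observation 3(2), it contains $\{X,y,Z\}$ or $\{x,Y,Z\}$ there.

Let $I$ be the set of gadgets of the first type. Put $Q_i=\{X,Z\}$ for $i\in I$ and $Q_i=\{Y,Z\}$ otherwise. Let $C'$ be a cheapest covering selection with these sets. By (1),
$$\omega(C'\cap F)=\kappa+(N-2m)M+a(I)\le\omega(C\cap F),$$
so (2) gives $a(I)\le A$.

Moreover, $C'\cap P\subseteq C\cap P$. Since $C$ has minimum weight, so does $C'$, and the two revenues agree. Removing a vertex $p$ from $Q_i$ cannot help the follower, so $\pi(p)\le f_i(Q_i\setminus\{p\})-f_i(Q_i)$. By (1), the prices on $Q_i$ are at most those in the table. Therefore
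$$2mM+3A\le 2mM+2A+a(I),$$
and $a(I)=A$. ∎

## 6 Windows of Length Three

Let $(r,d)=(1,3)$. After appending two free vertices, we may assume that $p+2\le n$ for all $p\in P$.

A *route* is an increasing sequence in $\{0,\dots,n+1\}$ with steps of at most three whose inner vertices lie in $F$. For $u<v$, let $h(u,v)$ be the least weight of the inner vertices of a route from $u$ to $v$. It is finite because $F$ is a cover.

### 6.1 Prices for a Given Sequence

Suppose that the leader wants to sell $s_1<\dots<s_m$. Put $s_0=0$, $s_{m+1}=n+1$, and $\varphi_0=0$. For $j=1,\dots,m$, define
$$G_j(v)=\min_{0\le i<j}\bigl(\varphi_i+h(s_i,v)\bigr)\quad(v>s_j),\qquad \varphi_j=G_j(s_{j+1})-h(s_j,s_{j+1}).$$
The function $G_j$ depends only on $s_1,\dots,s_j$.

**Lemma 6 (Revenue of a sequence).** *The optimal revenue is the maximum of zero and the numbers*
$$G_m(n+1)-\sum_{j=0}^m h(s_j,s_{j+1})\tag{3}$$
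*over all nonempty sequences. A maximizing sequence yields optimal prices.*

*Proof.* Give all other priceable vertices the price $\infty$, and temporarily allow negative prices on the sequence. Let $\psi_j=\sum_{i=1}^j\bigl(h(s_{i-1},s_i)+\pi(s_i)\bigr)$.

Start from a cheapest cover containing the whole sequence. Omitting exactly $s_{i+1},\dots,s_j$ changes the least possible weight by
$$\psi_i+h(s_i,s_{j+1})-\psi_j-h(s_j,s_{j+1}).$$
The changes for different maximal omitted runs add up. So some minimum weight cover contains the whole sequence if and only if all these expressions are nonnegative. By induction, this forces $\psi_j\le\varphi_j$. The choice $\psi=\varphi$ is feasible and gives revenue (3).

As noted for vertex cover in [5], negative prices do not help. The follower buys all vertices of negative price anyway, so raising these prices to zero keeps his cover optimal. ∎

For $u<v$, put $\bar h(u,v)=\omega(u)+h(u,v)$, where $\omega=+\infty$ on $P$. Put $\bar h(u,u)=0$, and $\bar h(u,v)=+\infty$ for $u>v$.

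Let $G=G_j$ and let $p\ge s_j$ be priceable. A route that passes over $p$ contains $p+1$ or $p+2$. Hence
$$G(v)=\min_{i\in\{1,2\}}\bigl(G(p+i)+\bar h(p+i,v)\bigr)\qquad(v>p).\tag{4}$$
We also have $G(p+1)\le G(p+2)$, since a route to $p+2$ can be truncated at, or redirected to, $p+1$.

We call $G(p+2)-G(p+1)$ the *state* of $G$ at $p$. By (4), the state determines $G$ beyond $p$ up to an additive constant.

### 6.2 Interactions between Priceable Vertices

Let $s=s_j$, $t=s_{j+1}$, and $G=G_j$. Beyond $t$, the function $G_{j+1}$ agrees with
$$G'(v)=\min\{G(v),\ G(t)-h(s,t)+h(s,v)\}\qquad(v\ge t).\tag{5}$$
Let $\delta^\circ$ and $\delta'$ be the states of $G$ and $G'$ at $t$.

**Lemma 7 (Limited branching).** *There is a set $K(s,t)$ of at most nine numbers, independent of $s_1,\dots,s_{j-1}$, such that one of the following holds:*

- *(a) $\delta'=\delta^\circ$;*
- *(b) $\delta'\in K(s,t)$;*
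- *(c) $\delta^\circ\in K(s,t)$, and no priceable vertex lies strictly between $s$ and $t$.*

*Proof.* Put $h_0=h(s,\cdot)$ and $c_0=G(t)-h(s,t)$. For $i=1,2$, put $h_i=\bar h(s+i,\cdot)$ and $c_i=G(s+i)$. Thus $h_i(v)$ is the length of a shortest route from $s+i$ to $v$, where the length counts all vertices except $s$ and the last one. A route may consist of a single vertex. We have
$$G=\min_{i\in\{1,2\}}(c_i+h_i),\qquad G'=\min_{i\in\{0,1,2\}}(c_i+h_i).$$
Let $K(s,t)$ consist of those of the numbers
$$h_i(t+2)-h_i(t+1),\qquad \bigl(h_{i'}(t+2)-h_{i'}(t)\bigr)-\bigl(h_i(t+1)-h_i(t)\bigr)\quad(i\ne i')$$
in which all terms are finite.

Say that $i$ *serves* $v$ if $G'(v)=c_i+h_i(v)$. The vertex $t$ is served by $0$ and by some $e\in\{1,2\}$. Let $f=3-e$.

If one index serves both $t+1$ and $t+2$, then (b) holds. It also holds if each of these two vertices is served by an index that serves $t$. If each is served by a nonzero index, then (a) holds. In the remaining case, one of the two vertices, $t_0$, is served only by $0$. The other, $t_f$, is served only by $f$. Choose shortest routes $R_0,R_e,R_f$ from $s,s+e,s+f$ to $t_0,t,t_f$, respectively.

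We use an exchange argument. Two routes can swap their tails without changing their total length in two situations: they share a vertex, or one has a step $(z,z+1)$ and the other has the step $(z-1,z+2)$. If both routes attained $G'$ at their ends before the swap, then both do so afterward. The same holds for $G$ when the routes start at $s+1$ and $s+2$.

Since $t_0$ and $t_f$ each have only one server, the three routes are disjoint. Each of them meets every window inside $[s,t+2]$. So each such window has exactly one vertex of each route, and the routes are the three residue classes modulo three in $[s,t+2]$. In particular, all vertices strictly between $s$ and $t$ lie in $F$.

*Case $t_0=t+2$.* The residues give $f=2$ and $t_f=t+1$. As $0$ does not serve $t+1$ and $h_0\le h_2$, we have $c_0>c_2\ge c_1$.

Let $R$ be a shortest route from $s$ to $t$. It avoids $s+1$, since otherwise $c_1+h_1(t)<c_0+h_0(t)=G(t)$. Now $t\equiv s+1\pmod 3$. So $R$ either meets $R_2$ or has a step $(z,z+1)$ with $z\equiv s$ and $z>s$. In the latter case, $(z-1,z+2)$ is a step of $R_2$. Swapping tails shows that $0$ serves $t+1$, a contradiction.

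*Case $t_0=t+1$.* Now $f=1$, and only index $1$ attains $G(t+2)$. Suppose that index $2$ attains $G(t+1)$ along a route $R$. Since $t+1\equiv s\pmod3$, this route either meets $R_1$ or has a step $(z,z+1)$ with $z\equiv s+2$. In the latter case, $(z-1,z+2)$ is a step of $R_1$. Swapping tails shows that index $2$ attains $G(t+2)$, a contradiction.

Hence index $1$ attains both $G(t+1)$ and $G(t+2)$. So $\delta^\circ=h_1(t+2)-h_1(t+1)$, and (c) holds. ∎

**Lemma 8 (Few states).** *Over all sequences with $s_j\le p$, only $O(k^2)$ states occur at a priceable vertex $p$.*

*Proof.* At the first priceable vertex there is one state. Let $p$ be a later one, let $p^-$ be the preceding priceable vertex, and let $K^*$ be the union of $K(s,p)$ over all priceable $s<p$.

By (4) and (5), a state at $p^-$ determines two numbers $\delta^\circ$ and $\delta'$ for the pair $(s,t)=(p^-,p)$. The proof of Lemma 7 used only (4) and $G(s+1)\le G(s+2)$, so it applies to every such state. Thus $\{\delta^\circ,\delta'\}\setminus K^*$ has at most one element.

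We claim that every state at $p$ outside $K^*$ is one of these numbers. If $s_j<p$, it is $\delta^\circ$ for the state of $G_j$ at $p^-$. The same holds for $j=1$, as $G_1=h(0,\cdot)$ does not depend on $s_1$. Otherwise, apply Lemma 7 to $(s_{j-1},p)$. In case (a), the state is $\delta^\circ$ for the state of $G_{j-1}$ at $p^-$. In case (c), we have $s_{j-1}=p^-$, and the state is the corresponding $\delta'$.

So the number of states grows by at most $|K^*|\le9k$ from $p^-$ to $p$. ∎

## 7 Long Windows

An instance of Bin Packing has positive integer sizes $a_1,\dots,a_m$ and $q$ bins of capacity $B$. Let $S=\sum_i a_i$. We may assume $2\le q\le m$ and $B<S\le qB$. We identify the bins with the residues modulo $q$. Set
$$r=1,\quad d=12q+4,\quad \ell=3q-1,\quad M=qS,\quad b_i=4+(i-1)(3qd-12)\quad(1\le i\le m+1).$$
Both $d$ and all $b_i$ are congruent to $4$ modulo $12$.

It is convenient to view windows as *points* and vertices as intervals. The points are the integers in $U=[12,\ b_{m+1}-4]$. The vertices are the intervals $\langle z\rangle=[z,z+d-1]$ that meet $U$, ordered by the integer $z$. The $d$ intervals containing a given point form a window, and every window arises in this way.

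Call the multiples of $12$ in $U$ *marks*. Let $N$ be their number, and let $\mu(v)$ count the marks in the interval $v$. Both ends of $U$ are marks, so $1\le\mu(v)\le q+1$. For each item $i$, let
$$X_i=\{x\in\mathbb Z:\ b_i+d-12<12x+6<b_i+\ell d\}.$$
This set consists of at least $q$ consecutive integers. Elements of different sets $X_i$ differ by more than $(2d-24)/12>q$.

There are four kinds of vertices.

- The *priceable* vertices of item $i$ are the *late* intervals $\langle b_i+jd\rangle$ for $0\le j<\ell$ and the *early* intervals $\langle b_i+jd-11\rangle$ for $1\le j\le\ell$. All of them lie in $[b_i,b_{i+1}]$.
- Every vertex $\langle12x+2\rangle$ is *regular* and has weight $M\mu$.
- For $x\in X_i$, the vertex $\langle12x+7\rangle$ is *shifted*. Its weight is $M\mu$, reduced by a *discount* of $a_i$ if $x$ is among the $q$ largest elements of $X_i$.
- All other vertices are *fillers* of weight $M(\mu+1)$.

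Late, early, regular, and shifted intervals start in different residue classes modulo four, so the definition is consistent. All discounts together amount to $M$. Every fixed weight is at least $M-S\ge S>B$.

The regular and shifted intervals of *index* $x$ are
$$[12x+2,\ 12(x+q)+5]\qquad\text{and}\qquad[12x+7,\ 12(x+q)+10].$$
Both contain the same multiples of $12$, namely $12(x+1),\dots,12(x+q)$. *Strand $c$* consists of the regular vertices with $x\equiv c\pmod q$. It is a cover of weight $MN$. Passing from the regular interval of index $x-q$ to the shifted one of index $x$ leaves exactly the point $12x+6$ uncovered.

**Lemma 9.** *The leader can earn at least $MN-B$ if and only if the items fit into the bins.*

*Proof.* Let $C$ be a minimum weight cover with revenue at least $MN-B$. It weighs at most $MN$, and every fixed weight exceeds $B$. So $C\subseteq P$.

Fix an item $i$. The point $b_i+8$ forces its first late interval into $C$, and the point $b_i+\ell d$ forces its last early interval. For $0<j<\ell$, the point $b_i+jd$ forces the late or the early interval number $j$. Hence, for some $j$, the cover contains both late interval $j-1$ and early interval $j$.

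These two intervals overlap in the eleven points $b_i+jd-11,\dots,b_i+jd-1$. The one residue modulo $12$ that is missing here is divisible by four. So the overlap contains a point $12x_i+6$ with $x_i\in X_i$, and this point is not tight. Put item $i$ into bin $x_i\bmod q$.

Now modify strand $c$. For each item $i$ in bin $c$, replace the regular intervals of the strand with $x\in X_i$ and $x\ge x_i$ by the shifted ones. Only the points $12x_i+6$ become uncovered, and the weight drops by the total size in bin $c$. By Corollary 1, the new weight is at least the revenue. So bin $c$ holds at most $B$.

Conversely, suppose that a packing is given. For $j=2,5,\dots,3q-1$, the number $b_i+jd$ is divisible by $12$. Increasing $j$ by three increases $(b_i+jd)/12$ by $3q+1$. So we can choose $j_i$ among these values such that
$$x_i=(b_i+j_id)/12-1$$
is congruent to the bin of item $i$.

Let $C$ contain, for every item $i$, the late intervals with $j<j_i$ and the early intervals with $j\ge j_i$. This is a cover. Its non-tight points are $12x_i+1,\dots,12x_i+11$ for each $i$, together with $b_2,\dots,b_m$. Thus every mark is tight, and the only non-tight points congruent to $6$ modulo $12$ are the points $12x_i+6$.

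Let $D\subseteq F$ cover all tight points. By Corollary 1, it suffices to show that $\omega(D)\ge MN-B$. If $D$ contains a filler or covers a mark twice, then $\omega(D)\ge M(N+1)-M=MN$. Otherwise the intervals of $D$ partition the marks. Their indices then form a progression with difference $q$, in some residue class $c$.

Suppose that $D$ receives a discount for item $i$. Take its first shifted interval with index $x\in X_i$. The interval of index $x-q$ in $D$ is regular, because different sets $X_i$ are more than $q$ apart. So $D$ misses the point $12x+6$, which is therefore not tight. Hence $x=x_i$, and item $i$ lies in bin $c$. Since $D$ receives at most one discount per item, $\omega(D)\ge MN-B$. ∎

## 8 Proof of Theorems 1 and 2

**The hard pairs.** The decision version is in NP: guess the follower's cover and maximize the value of a certificate by linear programming (Lemma 1). Lemma 5 gives NP-hardness for $(1,4)$ and $(2,4)$. By Lemma 2, the first pair yields all pairs with $d-r\ge3$, and the second yields all pairs with $r\ge2$ and $d-r\ge2$. Only $r=d-1$ and $(1,3)$ remain.

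**The pair $(1,3)$.** We process the priceable vertices from left to right. For each such vertex $s$ and each state reached by a sequence ending in $s_j=s$, we keep one such sequence maximizing
$$G_j(s+1)-\sum_{i<j}h(s_i,s_{i+1}).$$
Adding a constant to $G$ in (5) adds the same constant to $G'$. So by (3) and (4), the retained sequence is best for every continuation.

By Lemma 8, we keep $O(k^3)$ sequences. Each has at most $k$ extensions, evaluated in constant time by (4) and (5). The required values of $h$ take $O(nk)$ time to compute. Including the lookup of states, the algorithm uses $O(nk+k^4\log k)$ operations, and Lemma 6 gives optimal prices.

**The pairs $(d-1,d)$.** Here a set is a cover if and only if any two omitted vertices are at distance at least $d$. Unsold priceable vertices may be given the price $\infty$. Such a vertex forces all other vertices within distance $d-1$ into the cover. These vertices have fixed prices, and the stretches that remain on the two sides are independent.

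For each possible pair of consecutive unsold vertices, where an end of the path may replace either one, we compute the best revenue from selling all priceable vertices of the stretch between them. We first pad the stretch with free vertices if it is shorter than $d$. A cheapest completion of its priceable vertices to a cover does not depend on the prices, so Lemma 1 gives this revenue by one LP. A longest path in the acyclic digraph of these pairs determines the best set of unsold vertices. This proves Theorem 1. ∎

The statements about domination follow. Adding a prohibitive vertex at each end turns domination into the pair $(1,3)$. Adding a free vertex at each end turns the pair $(1,2\rho+1)$ into distance-$\rho$ domination, which is therefore hard for every $\rho\ge2$.

**The upper bound of Theorem 2.** By Lemma 1, we look for a cover and a certificate of maximum value. For a fixed cover, total unimodularity gives an integral optimal certificate whenever a certificate exists.

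Suppose that $\lambda_J>W$. Then all fixed-price vertices of $J$ lie in $C$. There are at least $r$ of them and $J$ is tight, so $C\cap J$ has no priceable vertex. Lowering $\lambda_J$ to $W$ therefore preserves feasibility and value.

Now scan the path. At vertex $v$, choose whether $v\in C$, and choose $\lambda_J\in\{0,\dots,W\}$ for the window $J$ starting at $v$, if there is one. Every constraint and every term of the objective involves at most $d$ consecutive choices. Dynamic programming thus takes $O(nd(2W+2)^d)$ operations.

**The lower bounds of Theorem 2.** We use three known facts about Bin Packing with $m$ items and $q$ bins of capacity $B$:

- It is strongly NP-hard [6].
- With unary sizes, it is W[1]-hard parameterized by $q$ [8].
- Under ETH, it has no $(mB)^{o(q)}$-time algorithm. This follows from Theorem 1.1 of Bringmann et al. [4].

The instances of Lemma 9 have $d=12q+4$, $n=O(mq^2)$, and $W=O(q^3B)$. Since $q\le m$, all three lower bounds transfer. ∎

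## 9 Conclusion and Outlook

Unless P = NP, the polynomial solvability established in [5] extends to exactly two kinds of window constraints. These are vertex covers of powers of a path ($r=d-1$) and domination ($r=1$, $d=3$). Every other fixed pair is weakly NP-hard. Under ETH, the exponent of a general pseudo-polynomial algorithm cannot be sublinear in $d$.

Two questions remain. We do not know whether the pair $(1,3)$ admits a linear-time algorithm. Moreover, our reductions create only small relative gaps in the revenue, so they leave open whether there is a polynomial-time approximation scheme when $d$ is part of the input.
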